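# ReLU Activation Patterns That Never Freeze: Switching Dynamics and a Sharp Threshold for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) on a ReLU classifier keeps moving after the data are fit, and its late stage is much easier to analyze if the activation pattern eventually freezes. Kou, Chen and Gu (2023) asked whether it does, for two-layer networks on nearly orthogonal data. We settle this question in their setting, for every constant step size. Each gate is on with a limiting frequency, which is a ratio of dual variables of a convex max-margin problem. For almost every dataset, a gate switches forever exactly when this frequency is fractional. The switching is then never periodic, and the gates of each neuron code an irrational rotation of a torus. On Gaussian mixtures with means $\pm\mu$, freezing has a sharp threshold at $n\|\mu\|^4/d=4\log n$. When this ratio is bounded, a constant fraction of all gates switch forever. We also show that freezing can be impossible when both layers are trained, already for $d$ proportional to $n$.

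## 1 INTRODUCTION

A ReLU network with a fixed activation pattern is a smooth model, and it is a linear one if only the hidden layer is trained. Several results on implicit bias therefore assume that activations eventually stop changing, or that the limit has no zero preactivation (Le and Jegelka, 2022; Vardi et al., 2022).

Kou et al. (2023) studied GD on two-layer networks with fixed output weights and nearly orthogonal data. For leaky ReLU, they proved that the pattern freezes. For ReLU, they controlled only those gates whose neuron has the same sign as the example's label, and they left the following question open:

> *Does the activation pattern of a ReLU network freeze after finitely many GD steps, or do some neurons switch infinitely often?*

We show that both outcomes occur, and we determine when. Our starting point is an idea of Nguyen et al. (2026), developed for a two-neuron network on three points. If the feature selected by a ReLU is always the one of smallest margin, then GD is a subgradient method on a convex function, however often the feature changes. They use this to find the limit of the parameters without following the switches. We use it to separate the slow motion of the margins from the fast motion of the gates, and we then solve the fast motion. We obtain the following results.

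- **Which gates switch.** Every gate has a limiting frequency. For almost every dataset, a gate freezes if and only if its frequency is $0$ or $1$ (Theorem 4.2). The step size is arbitrary.
- **How they switch.** A switching gate turns on for single steps at nearly regular intervals, but never periodically. The switching gates of a neuron code a torus rotation, which gives the frequency of every finite sequence of its patterns (Theorem 4.3).
- **A sharp threshold.** On the Gaussian mixture used in the experiments of Kou et al., the pattern freezes above $n\|\mu\|^4/d=4\log n$ and switches forever below it (Theorem 5.1).
- **Training both layers.** We give an obstruction to freezing for every run that reaches a positive normalized margin. It applies beyond near orthogonality (Theorem 6.1).

## 2 RELATED WORK

**Freezing.** Finitely many activation changes have been established for gradient flow on data with positive correlations within classes and negative correlations across them (Phuong and Lampert, 2021; Min et al., 2024). Smorodinsky et al. (2026) obtain a frozen pattern for GD with two neurons and two points. Pérez-Corral et al. (2026) study the stabilization of patterns in larger networks.

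**Kinks and switching.** Minima of ReLU losses often lie on activation boundaries (Laurent and von Brecht, 2018). The limit in the model of Nguyen et al. (2026) also lies on one. They observe persistent switching on MNIST, with no period up to 75, and report this as a finite-time finding. We prove persistence and aperiodicity on nearly orthogonal data.

**Implicit bias.** Lyu and Li (2020) and Ji and Telgarsky (2020) relate homogeneous networks to KKT points of a max-margin problem. Schechtman and Schreuder (2025) treat nonsmooth GD. These results allow fractional ReLU derivatives but do not describe the gate sequence. Our Lemma 3.2 extends estimates of Kou et al. (2023) from small steps to all steps. The comparison path in Lemma 4.1 follows Soudry et al. (2018).

**Spiking and quantization.** The fast system we derive is an integrate-and-fire network. Firing rates of such networks are known to solve quadratic programs (Barrett et al., 2013; Chou et al., 2019). Reductions to torus translations appear for spiking models (Schünemann et al., 2022) and for sigma-delta quantizers (Güntürk and Thao, 2005). We prove the version needed here, which must tolerate errors that vanish at an unspecified rate.

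## 3 PROBLEM SETUP

**Notation.** We write $[z]_+=\max\{z,0\}$. Norms are Euclidean for vectors and parameter arrays, and spectral for $n\times n$ matrices. The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n$, with Gram matrix $K_{ik}=\langle x_i,x_k\rangle$.

**Setup.** The network is
$$f_W(x)=\frac1m\sum_{j=1}^{2m}b_j[\langle w_j,x\rangle]_+,$$
where $m$ of the fixed signs $b_j$ are $+1$ and $m$ are $-1$. Define the preactivations $z_{ji}=\langle w_j,x_i\rangle$, margins $q_i=y_if_W(x_i)$, and residuals $r_i=1/(1+e^{q_i})$. The *gate* $g_{ji}$ is $1$ (on) if $z_{ji}>0$ and $0$ (off) if $z_{ji}<0$. At $z_{ji}=0$, either convention may be fixed. GD on the mean logistic loss $\mathcal L$ with learning rate $nm\eta$ is
$$w_j(t+1)=w_j(t)+\eta b_j\sum_i y_i\,r_i(t)\,g_{ji}(t)\,x_i. \tag{1}$$
The rescaling $(x,w,\eta)\mapsto(cx,w/c,\eta/c^2)$ preserves all preactivations. Up to this rescaling, Sections 3 and 4 assume:

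- **(A1)** For some $\kappa\ge1$, $1\le K_{ii}\le\kappa$ for all $i$, and $\varepsilon:=\max_i\sum_{k\ne i}|K_{ik}|\le10^{-3}/\kappa$.
- **(A2)** All $|z_{ji}(0)|\le\frac12$, and each $i$ has at least $m/4$ neurons with $b_j=y_i$ and $z_{ji}(0)>0$.

The near-orthogonality hypothesis of Kou et al. implies (A1). Their small Gaussian initialization and logarithmic width give (A2) with high probability. We drop their step-size restriction and allow any $\eta>0$. Under (A1), $K$ is diagonally dominant, so the inputs are linearly independent.

**Definition 3.1 (Types of gates).** The gate $(j,i)$ is *matched* if $b_j=y_i$ and *opposed* otherwise. Put $O_j=\{k:y_k\ne b_j\}$. A gate *freezes* if it is eventually constant, and is *switching* otherwise. The pattern freezes if every gate does.

**Lemma 3.2 (Matched gates freeze).** *We have $r_i(t)=\Theta(1/t)$ for every $i$. Every matched gate freezes, and those with $z_{ji}(0)>0$ are on at all times.*

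Let $S_j$ be the set of examples whose matched gate at neuron $j$ is eventually on. Then $N_i:=|\{j:i\in S_j\}|\in[m/4,m]$. For large $t$, we have $q_i(t)=\tilde q_i(W_t)$, where
$$\tilde q_i(W)=\frac1m\sum_{j:\,i\in S_j}z_{ji}-\frac1m\sum_{j:\,i\in O_j}[z_{ji}]_+ .$$
This function is a minimum of linear forms, and the opposed gates select a minimizing form. This is the structure used by Nguyen et al.

**Lemma 3.3 (Max-margin solution).** *The convex problem $\min\frac12\|W\|^2$ subject to $\tilde q_i(W)\ge1$ for all $i$ has a unique solution $\hat W$, at which all constraints are tight. It has a unique representation*
$$\hat w_j=\sum_{i\in S_j}\lambda_ix_i-\sum_{k\in O_j}\lambda_ks_{jk}x_k. \tag{2}$$
*Here $0.99/K_{ii}\le\lambda_i\le5$. With $\hat z_{jk}=\langle\hat w_j,x_k\rangle$, every opposed gate satisfies*
$$0\le s_{jk}\le0.006,\qquad \hat z_{jk}\le0,\qquad s_{jk}\hat z_{jk}=0.$$

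For matched gates, set $s_{ji}=\mathbf 1\{i\in S_j\}$. Let $F_j=\{k\in O_j:s_{jk}>0\}$ index the fractional coefficients of neuron $j$.

## 4 CONSTANT STEP SIZES

In this section, we first identify the switching gates and then describe their motion. The proofs are in Appendix B.

### 4.1 Which Gates Switch

The slow variables converge regardless of the order of the switches.

**Lemma 4.1 (Slow variables).** *As $t\to\infty$, we have $W_t=\hat W\log t+O(1)$ and $\eta t\,r_i(t)\to\lambda_i$. Moreover, $z_{jk}(t)\to0$ for all $k\in F_j$.*

We call the inputs *generic* if they lie outside the Lebesgue-null subset of $(\mathbb R^d)^n$ constructed in Lemma B.1. This set does not depend on the labels, width, initialization or step size.

**Theorem 4.2 (Frequencies and the freezing criterion).**

*(a) Every gate satisfies $\frac1T\sum_{t<T}g_{ji}(t)\to s_{ji}$. In particular, $(j,k)$ is switching if $k\in F_j$.*

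*(b) For generic inputs, all other gates freeze.*

*(c) For generic inputs and $k\in F_j$, the number $s_{jk}$ is irrational, so $g_{jk}(t)$ is not eventually periodic. Eventually, consecutive times at which the gate is on differ by between $0.9/s_{jk}$ and $1.1/s_{jk}$. The gate switches $(2s_{jk}+o(1))T$ times up to time $T$.*

For example, take $m=1$ and two unit inputs with opposite labels and inner product $c$, where $|c|\le10^{-3}$. If $c<0$, the pattern freezes. If $c>0$, each opposed gate is on for a fraction exactly $c$ of the time.

### 4.2 How They Switch

Fix a neuron $j$ with $F=F_j\ne\emptyset$. Write $s=(s_{jk})_{k\in F}$, $g(t)=(g_{jk}(t))_{k\in F}$, and $\mathbb T=\mathbb R^F/\mathbb Z^F$.

**Theorem 4.3 (The gates code a rotation).** *For generic inputs, $1$ and the coordinates of $s$ are rationally independent. There are phases $\varphi_t\in\mathbb T$ and a map $\Gamma:\mathbb T\to\{0,1\}^F$, whose level sets are finite unions of polytopes, with the following properties.*

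*(a) $\varphi_{t+1}=\varphi_t+s+o(1)$, and $(\varphi_t)$ is equidistributed.*

*(b) $g(t)=\Gamma(\varphi_t)$ outside a set of times of density zero.*

*(c) Every finite word $(\omega_0,\dots,\omega_H)$ occurs in $(g(t))$ with limiting frequency*
$$\operatorname{vol}\{\varphi\in\mathbb T:\ \Gamma(\varphi+as)=\omega_a\text{ for }0\le a\le H\}.$$

*If $|F|=1$, then $\Gamma=\mathbf 1_{(0,s]}$, the Sturmian coding of slope $s$.*

Ji and Telgarsky (2020) proved that gradients align with parameters under gradient flow when the network has locally Lipschitz gradients. In our setting, this property is equivalent to freezing.

**Corollary 4.4 (Gradient alignment).** *For generic inputs, the angle between $-\nabla\mathcal L(W_t)$ and $W_t$ tends to zero if the pattern freezes. Otherwise it is eventually bounded away from zero.*

## 5 A SHARP THRESHOLD

We now evaluate the criterion on random data. Let
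$$x_i=(y_i\mu+\xi_i)/\sqrt d,\qquad \rho:=n\|\mu\|^4/d, \tag{3}$$
where the labels are uniform, $\xi_i\sim N(0,I_d)$, and all are independent. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.1 (Freezing threshold).** *There is a universal constant $C_0$ for which the following holds. Suppose that*
$$d\ge C_0\max\{n^2\log n,\ n\|\mu\|^2\},\qquad C_0\log n\le m\le e^{o(n)}.$$
*Let $W_0$ have i.i.d. centered Gaussian entries with positive standard deviation at most $1/(C_0\sqrt{\log(mn)})$. Fix $\delta\in(0,4)$ and $\rho_0\ge0$. With probability tending to one as $n\to\infty$, simultaneously for all $\eta>0$:*

*(a) If $\rho\ge(4+\delta)\log n$, the pattern freezes at $g_{ji}=\mathbf 1\{b_j=y_i\}$.*

*(b) If $\rho\le(4-\delta)\log n$, at least $n^{\delta/4-o(1)}$ examples have a switching gate.*

*(c) If $\rho\le\rho_0$, at least $(\Phi(-\sqrt{\rho_0/2})-o(1))n$ examples have a switching gate. There are at least $c\,mn$ switching gates, where $c=c(\rho_0)>0$.*

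Gaussian inputs are generic almost surely, so Theorem 4.3 describes all these switching gates. When $\mu=0$, asymptotically at least half of the training examples never acquire a final activation pattern. The proof is in Appendix C.

## 6 TRAINING BOTH LAYERS

We now drop (A1) and (A2) and train all parameters $\theta=(a_j,w_j)_{j\le M}$ of
$$f_\theta(x)=\sum_{j=1}^Ma_j[\langle w_j,x\rangle]_+ .$$
We use GD on the logistic loss with any constant step size and any initialization. As in Schechtman and Schreuder (2025), we assume that the run reaches a positive normalized margin:
$$\gamma:=\liminf_{t\to\infty}\ \min_i\ y_if_{\theta_t}(x_i)/\|\theta_t\|^2>0.$$
Define
$$E=K-I,\qquad \beta=\|E\|,\qquad h_k=\sum_{i:\,y_i\ne y_k}K_{ki}. \tag{4}$$

**Theorem 6.1 (Obstruction to freezing).** *Suppose $\beta\le\frac12$, and put $A=\max\{1,\min\{2M,\,2n,\,1/(4n\gamma^2)\}\}$. If the pattern freezes, then*
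$$\frac1n\sum_k[h_k]_+\le7A\beta^2 .$$

On random data, the left side has order $\sqrt{n/d}$, whereas $\beta^2$ has order $n/d$.

**Corollary 6.2.** *In model (3) with $\rho\le\rho_0$, there is $C_1=C_1(\rho_0)$ such that, with probability tending to one, no run with $\gamma>0$ and $d\ge C_1A^2n$ freezes.*

Thus $d\ge4C_1n^3$ suffices at every width. A dimension proportional to $n$ suffices if the width is bounded. It also suffices if $\gamma$ has order $1/\sqrt n$, which is the order of the optimal margin.

## 7 CONCLUSION

On generic nearly orthogonal data, the activation pattern freezes exactly when the limiting max-margin problem needs no fractional ReLU derivative. Otherwise GD realizes each fractional derivative as a time average along an irrational rotation. On Gaussian mixtures, the signal strength decides between these cases at a sharp threshold.

**Limitations and future work.** Our statements are asymptotic in $t$, and we do not bound the time at which the rotation regime begins. The sets $S_j$ depend on the trajectory, although Theorem 5.1 does not require knowing them. With both layers trained, we assume a positive margin and prove only that switching persists. Frequencies in that case, the critical window, and deeper networks remain open.

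**AI use statement.** This paper, including its proofs, was written by an AI system. It reports no experiments.

# Supplementary Materials

## A PROOFS FOR THE PROBLEM SETUP

Write $r^*=\max_ir_i$ and $r_*=\min_ir_i$. By (1) and (A1),
$$\big|z_{ji}(t+1)-z_{ji}(t)-\eta b_jy_iK_{ii}\,r_i(t)g_{ji}(t)\big|\le\eta\sum_{k\ne i}|K_{ik}|r_k(t)\le\eta\varepsilon r^*(t). \tag{5}$$
We also use that $\log r_i$ is a decreasing $1$-Lipschitz function of $q_i$.

**Proof of Lemma 3.2.**

*Step 1 (cumulative residuals are balanced).* Put $R_i(t)=\eta\sum_{\tau<t}r_i(\tau)$ and $\mathcal A_i=\{j:b_j=y_i,\ z_{ji}(0)>0\}$. We show by induction that, for $t\ge1$,
$$R_k(t)\le9\kappa R_i(t)\ \text{ for all }i,k,\qquad z_{ji}(t)>0\ \text{ for }j\in\mathcal A_i. \tag{6}$$
By (A2), $r_i(0)\in[\frac13,\frac23]$. Hence the first claim holds at $t=1$, and $R_i(t)\ge\eta/3$ for $t\ge1$.

Assume the first claim at time $t$ and the second at all earlier times. When we sum (5), the cross terms total at most $9\kappa\varepsilon R_i\le0.01R_i$. For $j\in\mathcal A_i$ this gives $z_{ji}(t)\ge0.99R_i>0$, which is the second claim at time $t$. All matched preactivations are at most $\frac12+1.01\kappa R_i$, and all opposed ones are at most $\frac12+0.01R_i$. Therefore
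$$\tfrac15R_i(t)-\tfrac12\le q_i(t)\le\tfrac12+1.01\kappa R_i(t). \tag{7}$$
If $R_k(t)\ge6\kappa R_i(t)$, then $q_k\ge q_i-1$. Thus $r_k\le e\,r_i$, and the first claim persists. Otherwise $R_k(t+1)\le6\kappa R_i(t)+\eta\le9\kappa R_i(t)$. This proves (6).

If $R_i$ were bounded, (7) would bound $r_i$ away from zero, a contradiction. Hence $R_i\to\infty$, $q_i\to\infty$, and $r_i\to0$.

*Step 2 (residuals are balanced).* By (5) and (6), the increments $\Delta q_i=q_i(t+1)-q_i(t)$ satisfy
$$\Delta q_i\ge\eta(r_i/4-2\varepsilon r^*),\qquad|\Delta q_i|\le2\eta(\kappa r_i+\varepsilon r^*).$$
In particular, $r_i(t+1)/r_i(t)\to1$. For large $t$, an index minimizing the margin at time $t+1$ therefore has residual at least $0.9r^*$ at time $t$. It follows that
$$\eta r^*/5\le q_{\min}(t+1)-q_{\min}(t)\le3\kappa\eta r^*. \tag{8}$$
Similarly, a maximizing index has residual at most $1.1r_*$. So if $r^*\ge25\kappa r_*$, then $q_{\max}$ increases by at most $0.09\eta r^*$, and the spread $q_{\max}-q_{\min}$ decreases by at least $\eta r^*/10$.

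The spread equals $\log(r^*/r_*)+o(1)$, its increments vanish, and $\sum_tr^*(t)=\infty$. Hence eventually $r^*\le30\kappa r_*$.

*Step 3 (conclusion).* Now $\varepsilon r^*\le0.03r_i$ for large $t$. By (5), a matched gate that is on at such a time has an increasing preactivation and stays on. Thus every matched gate freezes.

Since $r^*=e^{-q_{\min}}(1+o(1))$, (8) shows that the increments of $e^{q_{\min}}$ eventually lie between two positive constants. So $r^*=\Theta(1/t)$, and Step 2 gives the same for every $r_i$. ∎

**Proof of Lemma 3.3.** The iterate $W_t$ is strictly feasible for large $t$. Hence the solution exists, is unique, and satisfies the KKT conditions. These give (2) with $\lambda_i\ge0$, $\lambda_i(\tilde q_i(\hat W)-1)=0$, and $s_{jk}\in\partial[\,\cdot\,]_+(\hat z_{jk})$ for opposed gates.

Let $\lambda^*=\max_i\lambda_i>0$. By (A1), $|\hat z_{ji}-b_jy_iK_{ii}\lambda_is_{ji}|\le\varepsilon\lambda^*$, so
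$$\lambda_i/4-2\varepsilon\lambda^*\le\tilde q_i(\hat W)\le K_{ii}\lambda_i+\varepsilon\lambda^*.$$
The left inequality at a maximizing index gives $\lambda^*\le5$. The right one then gives $K_{ii}\lambda_i\ge0.99$, so every constraint is tight.

If an opposed gate has $s_{jk}>0$, then $\hat z_{jk}\ge0$. This forces $K_{kk}\lambda_ks_{jk}\le5\varepsilon$. Thus every opposed gate has $s_{jk}\le0.006<1$, which implies $\hat z_{jk}\le0$ and $s_{jk}\hat z_{jk}=0$. The coefficients are unique because the inputs are linearly independent and $N_i\ge1$. ∎

## B PROOFS FOR CONSTANT STEP SIZES

Throughout this appendix, $t$ is large enough that all matched gates have frozen.

### B.1 Slow Variables

**Proof of Lemma 4.1.**

*Step 1 (a comparison path).* By linear independence, we can choose $V$ with
$$\langle v_j,x_i\rangle=\mathbf 1\{i\in S_j\}\,\frac m{N_i}\log\frac\eta{\lambda_i}.$$
Put $U_t=\hat W\log t+V$, so that $\tilde q_i(U_t)=\log(\eta t/\lambda_i)$. By Lemma 3.2, $p_i(t):=q_i(t)-\tilde q_i(U_t)$ is bounded, and $\eta r_i=\lambda_ie^{-p_i}/t+O(t^{-2})$. Hence $D_t=W_t-U_t$ satisfies
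$$D_{t+1}=D_t+Y_t/t+O(t^{-2}),\qquad(Y_t)_j=b_j\sum_iy_i\lambda_i\big(e^{-p_i}g_{ji}(t)-s_{ji}\big)x_i,$$
with $Y_t$ bounded.

*Step 2 (the selected feature is minimal).* For an array $g$, define the linear form $Q_i^g(W)=\frac1m\sum_jb_jy_ig_{ji}\langle w_j,x_i\rangle$. The function $\tilde q_i$ is the minimum of $Q_i^g$ over arrays with matched entries $s_{ji}$ and opposed entries in $[0,1]$. The minimum is attained by $g(t)$ at $W_t$, and by $s$ at $U_t$. Therefore
$$Q_i^{g(t)}(D_t)\le p_i,\qquad Q_i^s(D_t)=p_i+J_i,$$
where
$$J_i=\frac1m\sum_{j:\,i\in O_j}\big([z_{ji}]_+-s_{ji}z_{ji}\big)\ge\frac1m\sum_{j:\,i\in O_j}s_{ji}|z_{ji}|.$$
It follows that
$$\langle D_t,Y_t\rangle=m\sum_i\lambda_i\big(e^{-p_i}Q_i^{g(t)}(D_t)-Q_i^s(D_t)\big)\le-\Psi_t,$$
where $\Psi_t:=m\sum_i\lambda_i\big(p_i(1-e^{-p_i})+J_i\big)\ge0$.

*Step 3 (conclusion).* Expanding the square gives
$$\|D_{t+1}\|^2\le\|D_t\|^2-2\Psi_t/t+Ct^{-2}(1+\|D_t\|^2).$$
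Thus $D_t$ is bounded and $\sum_t\Psi_t/t<\infty$. Also $|\Psi_{t+1}-\Psi_t|=O(1/t)$. If $\Psi_t\ge\delta>0$, then $\Psi\ge\delta/2$ on an interval $[t,(1+c_\delta)t]$, which contributes a fixed positive amount to the sum. So $\Psi_t\to0$. This gives $p_i\to0$ and $J_i\to0$, which are the remaining claims. ∎

### B.2 Generic Inputs

**Lemma B.1 (No resonances).** *Outside a scale-invariant null set of inputs, the following holds for all labels, widths, initializations and step sizes, and for every neuron with $S_j\ne\emptyset$. We have $\hat z_{jk}<0$ for $k\in O_j\setminus F_j$, and the numbers $1$ and $s_{jk}$, $k\in F_j$, are rationally independent.*

**Proof.** There are countably many choices of labels, width, and sets $(S_j,F_j)_j$ with all $N_i\ge1$. Fix one, and put $\nu_{jk}=\lambda_ks_{jk}$ for $k\in F_j$. By (2), the equations
$$\sum_{j:\,i\in S_j}\hat z_{ji}=m\quad(i\le n),\qquad-\hat z_{jk}=0\quad(k\in F_j)$$
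form a square linear system in $(\lambda,\nu)$. Its matrix is the Gram matrix of the functionals of $\hat W$ on the left sides. These involve disjoint nonempty sets of preactivations, so they are independent whenever $K\succ0$. Hence $\lambda$, $\nu$ and $\hat z$ are rational functions of $K$, defined on all positive definite matrices.

At $K=I$, the solution is $\lambda_i=m/N_i$ and $\nu=0$. For $K=I+E$ and $k\in O_j$, put $L_{jk}(E)=\sum_{i\in S_j}E_{ki}\,m/N_i$. Then
$$\hat z_{jk}=L_{jk}(E)+O(\|E\|^2)\quad(k\notin F_j),\qquad s_{jk}=\frac{N_k}mL_{jk}(E)+O(\|E\|^2)\quad(k\in F_j).$$
Fix $j$ with $S_j\ne\emptyset$. The forms $L_{jk}$ are nonzero and involve disjoint sets of entries of the symmetric matrix $E$. So each $\hat z_{jk}$ with $k\in O_j\setminus F_j$ is a nonzero rational function of $K$. The same holds for each nontrivial integer combination of $1$ and the $s_{jk}$, $k\in F_j$.

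Since $d\ge n$, every positive definite $K$ is a Gram matrix. These are therefore nonzero rational functions of the inputs, homogeneous of degree zero. Their zero sets are null, and we take the countable union. ∎

### B.3 Fast Variables

Fix $j$ with $F=F_j\ne\emptyset$, and use $s$ and $g(t)$ as in Section 4.2. With $\Lambda=\operatorname{diag}(\lambda_k)_{k\in F}$, define
$$u(t)=t\,(K_{FF}\Lambda)^{-1}\big(z_{jk}(t)\big)_{k\in F}.$$
By Lemma 4.1, $u(t)=o(t)$. For $k\in F$, (1), Lemma 4.1 and $\hat z_{jk}=0$ give
$$t\big(z_{jk}(t+1)-z_{jk}(t)\big)=\sum_{l\in O_j}K_{kl}\lambda_l\big(s_{jl}-g_{jl}(t)\big)+o(1).$$
Since also $z_{jk}(t+1)\to0$, we obtain
$$u(t+1)=u(t)+s-g(t)+o(1)+O\Big(\sum_{l\in O_j\setminus F}g_{jl}(t)\Big). \tag{9}$$

**Proof of Theorem 4.2.**

*Part (a).* Matched gates are covered by Lemma 3.2. For an opposed gate, compare the coefficients of $x_k$ in $w_j(t)-w_j(0)=\hat w_j\log t+O(1)$. If $s_{jk}=0$, this gives $\sum_tg_{jk}(t)/t<\infty$, so the frequency is zero by Kronecker's lemma. For the gates in $F_j$, average (9) over time. The last term averages to zero and $u(T)/T\to0$, so the average of $g(t)$ tends to $s$.

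*Part (b).* If $S_j\ne\emptyset$ and $k\in O_j\setminus F_j$, Lemmas 4.1 and B.1 give $z_{jk}(t)\to-\infty$. If $S_j=\emptyset$, then $\|\hat w_j\|^2=-\sum_{k\in O_j}\lambda_ks_{jk}\hat z_{jk}=0$. All gates of this neuron then have frequency zero, so at some time they are all off. The neuron never moves again.

*Part (c).* Irrationality follows from Lemma B.1, and an eventually periodic binary sequence has rational frequency. For the spacing, we trap $u(t)$ in a box.

By (b), the last term of (9) eventually vanishes. Put $c=\frac12\min_ks_k$. For large $t$, the coordinate $u_k$ increases by an amount in $[c,0.01]$ when $g_k=0$. It decreases by an amount in $[0.99,1]$ when $g_k=1$.

The sign of $z_{jk}$ is that of $(Bu)_k$, where $B_{kl}=K_{kl}\lambda_l/(K_{kk}\lambda_k)$. This matrix has unit diagonal, and its off-diagonal absolute row sums are at most $0.01$ by Lemma 3.3. So every coordinate with $|u_k|>0.01\|u\|_\infty$ steps in the direction of zero, and
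$$\|u(t+1)\|_\infty\le\max\{\|u(t)\|_\infty-c,\ 1+0.01\|u(t)\|_\infty\}.$$
Hence eventually $\|u\|_\infty\le2$. From then on, $u_k>0.02$ forces $g_k=1$, and $u_k<-0.02$ forces $g_k=0$. Each coordinate therefore enters $[-1.02,0.03]$ and stays there:
$$u(t)\in[-1.02,\,0.03]^F\quad\text{for all large }t. \tag{10}$$

At a late time when the gate is on, $u_k\in[-0.02,0.03]$. If the next such time comes $\tau$ steps later, (9) gives $|\tau(s_k+o(1))-1|\le0.05$. This proves the spacing. In particular $\tau>1$, so each time the gate is on accounts for two switches. ∎

**Proof of Theorem 4.3.** Rational independence is part of Lemma B.1. Put $\varphi_t=u(t)\bmod\mathbb Z^F$. The box in (10) is slightly larger than a fundamental domain, so the phase does not immediately determine $u(t)$. We recover $u(t)$ from a recent visit of the phase to the middle of the box.

*Step 1 (equidistribution).* Since $g(t)$ is integral, (9) gives $\varphi_{t+1}=\varphi_t+s+o(1)$. For nonzero $v\in\mathbb Z^F$, it follows that
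$$\big(1-e^{2\pi\mathrm i\langle v,s\rangle}\big)\frac1T\sum_{t<T}e^{2\pi\mathrm i\langle v,\varphi_t\rangle}\to0.$$
The first factor is nonzero, so Weyl's criterion proves (a).

*Step 2 (the coding).* Define
$$\chi(u)=(\mathbf 1\{(Bu)_k>0\})_{k\in F},\qquad\mathcal T(u)=u+s-\chi(u),\qquad\mathcal Q=(-0.6,-0.4)^F.$$
Rotation by $s$ is minimal. By compactness, there is $L$ such that every $\varphi$ has a least $l=l(\varphi)\in\{0,\dots,L\}$ with $\varphi-ls\in\mathcal Q\bmod\mathbb Z^F$. Let $v(\varphi)\in\mathcal Q$ represent this point, and set
$$\Gamma(\varphi)=\chi\big(\mathcal T^{\,l}v(\varphi)\big).$$
Finitely many linear inequalities determine $\Gamma$, so its level sets are finite unions of polytopes. If $|F|=1$, then $\mathcal T$ preserves $(s-1,s]\supset\mathcal Q$, and $\Gamma=\mathbf 1_{(0,s]}$.

*Step 3 (recovering the gates).* Let $Z_0\subset\mathbb T$ be the image of $\{u\in[-2,2]^F:(Bu)_k=0\text{ for some }k\}$. The set $Z=\bigcup_{a=0}^L(Z_0+as)$ is compact and null. Fix $\delta\in(0,\frac12)$, and consider large $t$ with $\operatorname{dist}(\varphi_t,Z)\ge\delta$. Write $l=l(\varphi_t)$ and $v=v(\varphi_t)$.

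We have $u(t-l)=v+o(1)$ modulo $\mathbb Z^F$. Every nonzero integer translate of $\mathcal Q$ is at distance at least $0.3$ from the box in (10). Hence $u(t-l)=v+o(1)$ in $\mathbb R^F$.

Suppose that $u(t-l+a)=\mathcal T^av+o(1)$ for some $0\le a\le l$. Then $\mathcal T^av$ lies in $[-1.1,0.1]^F$, and it projects to $\varphi_t-(l-a)s$. It is therefore at distance at least $\delta$ from each hyperplane $(Bu)_k=0$. Hence $g(t-l+a)=\chi(\mathcal T^av)$, and (9) extends the approximation to $a+1$. At $a=l$, we obtain $g(t)=\Gamma(\varphi_t)$.

By Step 1, the upper density of the excluded times is at most the volume of the closed $\delta$-neighborhood of $Z$. Letting $\delta\to0$ proves (b).

*Step 4 (words).* The map $\Gamma$ is locally constant outside a compact null set, and $\varphi_{t+a}=\varphi_t+as+o(1)$. The same density argument gives $g(t+a)=\Gamma(\varphi_t+as)$ for all $a\le H$, outside a set of times of density zero. Equidistribution now proves (c). ∎

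**Proof of Corollary 4.4.** By Lemma 4.1 and Theorem 4.2(b),
$$t(W_{t+1}-W_t)=\hat W+X_t+o(1),\qquad(X_t)_j=\sum_{k\in F_j}\lambda_k\big(s_{jk}-g_{jk}(t)\big)x_k.$$
We have $X_t\perp\hat W$, because $\hat z_{jk}=0$ on $F_j$. If the pattern freezes, every $F_j$ is empty and $X_t=0$. Otherwise $X_t$ takes finitely many values, all nonzero by linear independence. Since $W_t/\log t\to\hat W$, the claim follows. ∎

## C PROOFS FOR THE THRESHOLD

We use $E$, $\beta$ and $h_k$ from (4). Let $\mathbf 1_b$ be the indicator vector of class $b$, and let $n_b$ be its size. Put
$$\sigma=\sqrt{n/d},\qquad\alpha=\|\mu\|^2/d,\qquad G=E-\alpha yy^\top.$$
Then $n\alpha=\sqrt\rho\,\sigma$. Here $C$ denotes universal constants, and $o(1)$ refers to $n\to\infty$.

**Lemma C.1 (Gaussian estimates).** *Suppose $d\ge n$ and $n\alpha\le1$. With probability tending to one, $n_b=(1+o(1))n/2$ for both classes, and:*

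*(i) $\|G\|\le C\sigma$ and $\max_{i,k}|G_{ik}|\le C\sqrt{(\log n)/d}$. In particular, $\beta\le(\sqrt\rho+C)\sigma$.*

*(ii) $\|G\mathbf 1_b\|_\infty\le(1+o(1)+C\sqrt{n\alpha})\,\sigma\sqrt{\log n}$.*

*(iii) Given the labels and the inputs of class $b$, the variables $h_k$ with $y_k=-b$ are i.i.d. Gaussian. Their mean is at least $-(1+o(1))\sqrt\rho\,\sigma/2-o(\sigma)$, and their standard deviation is at least $(1-o(1))\sigma/\sqrt2$.*

**Proof.** Let $\Xi$ have rows $\xi_i$, and put $v=\Xi\mu\sim N(0,\|\mu\|^2I_n)$. Then
$$G=(yv^\top+vy^\top)/d+(\Xi\Xi^\top/d-I).$$
With high probability, $\|v\|\le2\sqrt n\|\mu\|$ and $\|v\|_\infty\le2\|\mu\|\sqrt{\log n}$. Together with the standard operator and entrywise bounds for Wishart matrices (Vershynin, 2018), this gives (i).

For (ii), the terms involving $v$ contribute at most $2n\|v\|_\infty/d\le C\sqrt{n\alpha}\,\sigma\sqrt{\log n}$. The diagonal Wishart entry is $o(\sigma)$. Given $\xi_i$, the remaining sum is a centered Gaussian with standard deviation at most $\|\xi_i\|\sqrt{n_b}/d=(1+o(1))\sigma/\sqrt2$. A union bound gives (ii).

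For (iii), write $h_k=\langle X,\xi_k-b\mu\rangle/d$ with $X=bn_b\mu+\sum_{y_i=b}\xi_i$. The conditional mean is $-n_b\alpha$ plus a centered Gaussian of standard deviation at most $\sigma\sqrt\alpha=o(\sigma)$. Projecting $X$ orthogonally to $\mu$ gives $\|X\|\ge(1-o(1))\sqrt{n_bd}$. ∎

**Proof of Theorem 5.1.**

*Step 1 (the assumptions hold).* We have $\sigma\sqrt n=n/\sqrt d\to0$. For large $C_0$, Lemma C.1(i) gives (A1) with $\kappa=2$, after a rescaling by $1+o(1)$. Gaussian and binomial tail bounds give (A2). Since $K_{ii}=1+o(1)$, Lemma 3.3 gives $\frac12\le\lambda_i\le6$ in the original scale. The inputs are generic almost surely.

We also have $|S_j|\ge n/10$ for all $j$. Indeed, the function
$$w\mapsto\sum_{y_i=b}\min\{1,[\langle w,x_i\rangle]_+\}$$
is $\sqrt{2n}$-Lipschitz, and its mean under $N(0,I_d)$ is at least $0.15n$. By Gaussian concentration, a neuron has fewer than $n/10$ positive matched preactivations at initialization with probability at most $e^{-n/1600}$. Now take a union bound and apply Lemma 3.2. None of these events depends on $\eta$.

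*Step 2 (averaging over neurons).* Write $\hat w_j=\sum_ic_{ji}x_i$, so that $\|c_j\|\le6\sqrt n$ and $\hat z_j=c_j+Ec_j$. For opposed gates, the complementarity in Lemma 3.3 gives
$$\nu_{jk}:=\lambda_ks_{jk}=-c_{jk}=[(Ec_j)_k]_+ . \tag{11}$$
Put $\bar c^{\,b}=\frac1m\sum_{b_j=b}c_j$. For $y_i=b$, the tight constraint reads
$$1=\bar c^{\,b}_i+\frac1m\sum_{j:\,i\in S_j}(Ec_j)_i.$$
Together with (11), this shows that $|\bar c^{\,b}_i-(\mathbf 1_b)_i|\le\frac1m\sum_{b_j=b}|(Ec_j)_i|$ for every $i$. Hence, whatever the sets $S_j$ are,
$$\|\bar c^{\,b}-\mathbf 1_b\|\le6\beta\sqrt n. \tag{12}$$

*Step 3 (parts (b) and (c)).* Here $\rho\le4\log n$ for large $n$, so each row of $E$ has norm at most $\alpha\sqrt n+\|G\|\le C\sigma$. For $y_k=-b$, (11) and (12) give
$$\frac1m\sum_{b_j=b}\nu_{jk}\ge(E\bar c^{\,b})_k\ge h_k-C(1+\sqrt\rho)\sigma^2\sqrt n=h_k-o\big((1+\sqrt\rho)\sigma\big). \tag{13}$$
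If the right side is positive, example $k$ has a switching gate by Theorem 4.2(a). By Lemma C.1(iii), these positivity events are conditionally independent within each class, and each has probability at least
$$\Phi\big(-(1+o(1))\sqrt{\rho/2}-o(1)\big).$$
In case (b), this is at least $n^{-1+\delta/4-o(1)}$. Binomial concentration proves (b) and the first claim of (c).

In case (c), the same lemma gives $h_k\ge\sigma$ for a positive fraction of the examples. By (13), $\sum_{j,k}\nu_{jk}\ge c'mn\sigma$ for some $c'=c'(\rho_0)>0$. By (11), $\sum_{j,k}\nu_{jk}^2\le72mn\beta^2$. Since $\beta\le(\sqrt{\rho_0}+C)\sigma$, Cauchy–Schwarz shows that at least $c\,mn$ of the $\nu_{jk}$ are positive.

*Step 4 (part (a): few gates are exceptional).* For a neuron of sign $b$, define
$$\mathcal B_j=F_j\cup\{i:y_i=b,\ i\notin S_j\},\qquad\bar n=\max_j|\mathcal B_j|.$$
By Theorem 4.2(b), it suffices to show that $\bar n=0$. The signs of the entries of $c_j$ give
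$$(Ec_j)_i=by_i\alpha\|c_j\|_1+(Gc_j)_i.$$
This quantity is positive on $F_j$ by (11). On the rest of $\mathcal B_j$ it equals $\hat z_{ji}$, which is nonpositive by Lemma 4.1 because the gate is eventually off. Thus
$$|(Gc_j)_i|\ge\alpha\|c_j\|_1\ge\sqrt\rho\,\sigma/20\qquad(i\in\mathcal B_j), \tag{14}$$
where we used $\|c_j\|_1\ge|S_j|/2\ge n/20$. Since $\|Gc_j\|^2\le Cn\sigma^2$, we get $\bar n\le Cn/\rho=o(n)$.

*Step 5 (part (a): no gate is exceptional).* Write $c_j=\mathbf 1_b+\psi_j+\zeta_j$, where
$$\psi_{ji}=\mathbf 1\{i\in S_j\}\frac m{N_i}-1\ \text{ on class }b,\qquad\psi_{ji}=0\ \text{ elsewhere}.$$
On class $b$, we have $\zeta_{ji}=\mathbf 1\{i\in S_j\}(m/N_i)(\bar c^{\,b}_i-1)$. Elsewhere, $\zeta_{ji}=-\nu_{ji}$. By (11) and (12), $\|\zeta_j\|\le30\beta\sqrt n$, so $\|G\zeta_j\|_\infty=o(\sqrt\rho\,\sigma)$.

On class $b$, we also have $|\psi_{ji}|\le3$ and $|\psi_{ji}|\le\mathbf 1\{i\notin S_j\}+4(1-N_i/m)$. Counting the matched gates that are eventually off gives $\sum_{y_i=b}(1-N_i/m)\le\bar n$. Hence
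$$\|\psi_j\|_1\le5\bar n,\qquad\|\psi_j\|^2\le15\bar n.$$

Next, $\sqrt{n\alpha\log n}=\rho^{1/4}\sqrt{\sigma\log n}=o(\sqrt\rho)$. So Lemma C.1(ii) gives $\|G\mathbf 1_b\|_\infty\le\sigma\sqrt{\log n}+o(\sqrt\rho\,\sigma)$. We compare this bound with (14) in two cases.

- If $\rho>1600\log n$, then $\sigma\sqrt{\log n}\le\sqrt\rho\,\sigma/40$.
- If $\rho\le1600\log n$, then $\beta\to0$ and $\|c_j\|_1\ge n_b-5\bar n-30\beta n=(1-o(1))n/2$. Thus $\alpha\|c_j\|_1\ge(1-o(1))\sqrt\rho\,\sigma/2$, whereas $\sigma\sqrt{\log n}\le\sqrt\rho\,\sigma/\sqrt{4+\delta}$.

In both cases, (14) forces $|(G\psi_j)_i|\ge c_\delta\sqrt\rho\,\sigma$ on $\mathcal B_j$, for some $c_\delta>0$. For a neuron with $|\mathcal B_j|=\bar n$, we conclude that
$$\bar n\,c_\delta^2\,\rho\,\sigma^2\le\|G\psi_j\|^2\le C\sigma^2\bar n.$$
Since $\rho\to\infty$, this implies $\bar n=0$. ∎

## D PROOFS FOR TRAINING BOTH LAYERS

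We use the following special case of the main theorem of Schechtman and Schreuder (2025). Let the margins $\bar q_i$ be homogeneous quadratic polynomials, and run GD on the logistic loss with any constant step size. Suppose that $\liminf_t\min_i\bar q_i(\theta_t/\|\theta_t\|)>0$. Then this normalized margin converges. Moreover, every limit point of $\theta_t/\|\theta_t\|$ has a positive multiple that is a KKT point of $\min\frac12\|\theta\|^2$ subject to $\bar q_i(\theta)\ge1$ for all $i$.

**Proof of Theorem 6.1.**

*Step 1 (a KKT point with binary gates).* Suppose the pattern freezes at $g$. The tail of the run is then GD with the polynomial margins $\bar q_i=y_i\sum_ja_jg_{ji}z_{ji}$. The cited theorem gives a point $\theta$ with $\|\theta\|^2=1/\gamma$ and multipliers $\lambda_i\ge0$ such that
$$w_j=a_j\sum_i\lambda_iy_ig_{ji}x_i,\qquad a_j=\sum_i\lambda_iy_ig_{ji}z_{ji},\qquad\bar q_i\ge1,\qquad\lambda_i(\bar q_i-1)=0.$$
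By continuity, $z_{ji}\ge0$ where $g_{ji}=1$, and $z_{ji}\le0$ where $g_{ji}=0$.

Discard the neurons with $a_j=0$, which also have $w_j=0$. For the others, put $b_j=\operatorname{sign}a_j$ and $c_{ji}=b_jy_i\lambda_ig_{ji}$. Then
$$z_j=|a_j|(c_j+Ec_j),\qquad c_j^\top Kc_j=1.$$
So $\|w_j\|=|a_j|$ and $\|c_j\|^2\le2$.

Let $P=\sum_ja_j^2$. Then $P=1/(2\gamma)$ and $P=\sum_i\lambda_i\bar q_i=\sum_i\lambda_i$. Every example is active on a remaining neuron, so $\lambda_i^2\le2$ and $\|\lambda\|^2\le2M$. By Cauchy–Schwarz, $P^2\le2n\min\{M,n\}$. Together with $P=1/(2\gamma)$, this gives $P^2\le An$.

For an opposed gate, the sign condition says that
$$g_{jk}=0\ \Rightarrow\ (Ec_j)_k\le0,\qquad g_{jk}=1\ \Rightarrow\ (Ec_j)_k\ge\lambda_k. \tag{15}$$

*Step 2 (averaging over neurons).* Define $\Omega_i\ge0$ by $\Omega_i^2=P\sum_ja_j^2(Ec_j)_i^2$. Then
$$\sum_ja_j^2|(Ec_j)_i|\le\Omega_i,\qquad\|\Omega\|^2\le2P^2\beta^2\le2A\beta^2n.$$
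Put $\bar c^{\,b}=\sum_{b_j=b}a_j^2c_j$. We claim that, for every $i$,
$$|\bar c^{\,b}_i-(\mathbf 1_b)_i|\le\Omega_i. \tag{16}$$
For $y_i\ne b$, this follows from (15). For $y_i=b$, we have
$$\bar q_i=\bar c^{\,b}_i+\sum_{b_j=b}a_j^2g_{ji}(Ec_j)_i-\sum_{b_j\ne b}a_j^2g_{ji}\big((Ec_j)_i-\lambda_i\big),$$
so (15) gives $|\bar q_i-\bar c^{\,b}_i|\le\Omega_i$. If $\lambda_i>0$, then $\bar q_i=1$. If $\lambda_i=0$, then $\bar c^{\,b}_i=0$ and $1\le\bar q_i\le\Omega_i$. Both cases give (16).

*Step 3 (positive correlations are of second order).* Let $y_k=-b$. If $\Omega_k\le\frac12$, then (16) for the class of $k$ gives $P\lambda_k\ge\frac12$. By (15), $(Ec_j)_k$ avoids the interval $(0,\lambda_k)$ whenever $b_j=b$. Hence
$$(E\bar c^{\,b})_k\le\sum_{b_j=b}a_j^2(Ec_j)_k^2/\lambda_k\le2\Omega_k^2.$$
If $\Omega_k>\frac12$, then $(E\bar c^{\,b})_k\le\Omega_k\le2\Omega_k^2$ as well. Since $h_k=(E\mathbf 1_b)_k$, we conclude from (16) that
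$$\sum_k[h_k]_+\le2\|\Omega\|^2+\sum_{b=\pm1}\|E(\mathbf 1_b-\bar c^{\,b})\|_1\le2\|\Omega\|^2+2\sqrt n\,\beta\|\Omega\|\le7A\beta^2n.\qquad∎$$

**Proof of Corollary 6.2.** Since $A\ge1$, we may assume $d\ge C_1n$. For large $C_1$, we then have $n\alpha=\sqrt\rho\,\sigma\le1$, and Lemma C.1(i) gives $\beta\le(\sqrt{\rho_0}+C)\sigma\le\frac12$. By Lemma C.1(iii), $\frac1n\sum_k[h_k]_+\ge c\sigma$ with probability tending to one, where $c=c(\rho_0)>0$. By Theorem 6.1, a frozen run would satisfy
$$c\le7(\sqrt{\rho_0}+C)^2A\sigma\le7(\sqrt{\rho_0}+C)^2/\sqrt{C_1}.$$
This is false for large $C_1$. ∎
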